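# On the Number of Parallel Scans Needed to Simulate a Recurrent Network

Claude

*Autonomous unpublished manuscript*

## Abstract

State-space models replace a nonlinear recurrence by a stack of parallel scans, with nonlinear maps between the scans. Such stacks become universal as their width grows, but published limits on what depth can achieve assume finite precision or unproven complexity conjectures. We determine the trade-off between depth and width for real-valued inputs, assuming only that the model is continuous. Every recurrent network with scalar inputs and state dimension at most $m$ can be simulated exactly for $T$ steps by $\sqrt{2T/m}+O(1)$ scans of width $m$. This is optimal up to the additive constant: on one fixed ReLU network with eight units, shallower stacks have no better worst-case error than a constant predictor. For exact simulation, the same depth is needed by a single tanh neuron, and by every non-degenerate analytic neuron that is not locally a Möbius recurrence.

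## 1 Introduction

A recurrent neural network (RNN) reads a sequence through a state update

$$h_t=F(x_t,h_{t-1}),\qquad y_t=g(h_t). \tag{1}$$

When $F$ is affine in the state, the effect of a whole interval of inputs has a short summary, and the summaries of adjacent intervals can be merged. All states can then be computed by a *parallel scan* (Blelloch, 1990). Architectures such as Mamba (Gu & Dao, 2023) therefore keep the recurrence linear and rely on stacking layers to recover the lost nonlinearity. Parallel solvers for nonlinear RNNs have the same structure, with one linear recurrence per Newton iteration (Lim et al., 2024).

This raises a basic question: how many scans, of what width, does it take to reproduce $T$ steps of (1)? One layer of width $O(T)$ suffices (Orvieto et al., 2024), and so do $T$ Newton iterations (Gonzalez et al., 2024). The lower bounds of Merrill et al. (2026) and Zubić et al. (2026) concern discrete inputs, and rest on complexity conjectures and on bit counting respectively. They leave open whether a few narrow layers with real-valued states and sufficiently expressive nonlinearities could simulate any RNN for any length of time.

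We make three contributions.

1. We prove that $\sqrt{2T/m}-5/2$ layers of width $m$ are *necessary* to beat a constant predictor on an explicit ReLU network. The bound allows arbitrary associative operations and arbitrary continuous maps, with no limit on precision, smoothness or parameter count.
2. We prove that $\lceil\sqrt{2T/m}\rceil+1$ diagonal linear layers are *sufficient* for every RNN with scalar inputs and state dimension at most $m$. The order $\sqrt T$ remains attainable when the vectors passed between layers have bounded dimension.
3. We classify the analytic neurons that escape the bound for exact simulation. They are the locally Möbius recurrences, and for these one scan is already enough.

The main lower bound is proved in Section 4. The remaining proofs are in Appendix B.

## 2 Preliminaries

### 2.1 Definitions

Inputs lie in a compact interval $X\subset\mathbb R$ of positive length.

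**Definition 2.1.** An *RNN of state dimension $n$* consists of an open set $H\subset\mathbb R^n$, continuous maps $F:X\times H\to H$ and $g:H\to\mathbb R$, and an initial state $h_0$. It evolves by (1).

**Notation.** We write $F_x=F(x,\cdot)$. For a word $v=(v_1,\dots,v_U)$ we write $F_v=F_{v_U}\circ\dots\circ F_{v_1}$.

**Definition 2.2.** A *scan layer of width $m$* acts on tokens $u_1,\dots,u_T$. It assigns to each interval $I\subset\{1,\dots,T\}$ a *summary* $\sigma_I\in\mathbb R^m$, which is a continuous function of $(u_t)_{t\in I}$. Whenever $J$ immediately follows $I$, the summary $\sigma_{I\cup J}$ must be a function of the pair $(\sigma_I,\sigma_J)$. This merging function may depend on $I$ and $J$.

**Definition 2.3.** A *stack* consists of $L$ scan layers, of widths $m_1,\dots,m_L$, and continuous readouts $\rho_t$. Its level-0 tokens are $u^0_t=x_t$. Layer $\ell$ acts on the tokens of level $\ell-1$, and we set

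$$s^\ell_t=\sigma^\ell_{[1,t]},\qquad u^\ell_t=(u^{\ell-1}_t,s^\ell_t),\qquad \hat y_t=\rho_t(u^L_t).$$

The stack *simulates* an RNN if $\hat y_t=y_t$ for all inputs and all $t\le T$. In a *bidirectional* stack, $u^\ell_t$ also contains $\sigma^\ell_{[t,T]}$.

Position-wise networks, skip connections and positional encodings are all absorbed into $\sigma$ and $\rho$. Appendix A.1 lists the widths of standard layers.

**Definition 2.4.** Write $M_\ell=m_1+\dots+m_\ell$, with $M_0=0$. The *reach* of a stack is

$$R=M_1+\dots+M_L.$$

If all widths equal $m$, then $R=mL(L+1)/2$.

**Definition 2.5.** A *register layer* computes $s_t=A_ts_{t-1}+b_t(u_t)$ from $s_0=0$. Here $b_t$ is continuous, and $A_t$ is a diagonal matrix with entries in $\{0,1\}$ that does not depend on the input.

Each coordinate of a register layer can hold, overwrite or accumulate a value on a fixed schedule. Taking $\sigma_I$ to be the state reached from zero over $I$ makes it a scan layer whose width is its state dimension.

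### 2.2 Background Theorems

We use three classical results. For dimension theory we refer to Engelking (1978).

**Theorem 2.6 (Lebesgue).** *If $\sigma:[0,1]^{M+1}\to\mathbb R^M$ is continuous, then it is constant on some connected set that meets two opposite faces of the cube.*

*Proof.* Lebesgue's covering theorem states that if no member of a finite open cover of $[0,1]^{M+1}$ meets two opposite faces, then some point lies in $M+2$ members.

Cover $\mathbb R^M$ by open sets of diameter less than $1/k$, with each point in at most $M+1$ of them. The connected components of their preimages form an open cover of the cube with the same bound on overlaps. Some component $V_k$ therefore meets two opposite faces.

Pass to a subsequence along which the pair of faces is fixed and the closures of $V_k$ converge in the Hausdorff metric. The limit is connected and meets both faces, and $\sigma$ is constant on it. ∎

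**Theorem 2.7 (Hurewicz).** *A continuous map from a nonempty compact metric space $K$ to $\mathbb R^m$ has a fibre of covering dimension at least $\dim K-m$.*

We also use the fact that a compact metric space of positive dimension contains a compact connected set with more than one point.

**Theorem 2.8 (Kolmogorov, 1957).** *For every compact box $Q\subset\mathbb R^N$ there are continuous univariate functions $\varphi_{k,i}$ such that every continuous $f:Q\to\mathbb R$ can be written as*

$$f(z)=\sum_{k=1}^{2N+1}\Phi_k\Big(\sum_{i=1}^N\varphi_{k,i}(z_i)\Big)$$

*with continuous $\Phi_k$.*

## 3 The Role of Continuity

A lower bound in this generality needs both continuous maps and a continuum of inputs.

**Proposition 3.1.** *One prefix sum of width 1 simulates every RNN if (a) continuity is not required, or (b) the inputs are restricted to a finite set.*

*Proof.* For (a), take $c$ greater than the length of $X$. The finite set $\{x_i+ci:i\le t\}$ determines $y_t$. By Theorem 3.2 of Wagstaff et al. (2019), every real function of a finite set $S\subset\mathbb R$ has the form $\rho(\sum_{z\in S}\phi(z))$.

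For (b), number the symbols $0,\dots,k-1$ and sum $k^i$ times the number of $x_i$. The sum determines the prefix. Only finitely many values occur, so the encoder and readout extend continuously. ∎

Part (b) shows that bounds for discrete tasks do not survive once both precision and the position-wise maps are unrestricted. Over an interval of inputs, however, Theorem 2.6 forces every short summary to lose some coordinate entirely. The task is to make this loss persist through many layers.

## 4 Simulating Nonlinear Recurrences

For a fixed state dimension, our results have the following form.

1. Reach $T-O(L)$ is *necessary* to simulate all RNNs for $T$ steps, even approximately.
2. Reach $T+O(L)$ is *sufficient* to simulate them exactly, provided each layer is wide enough to hold one state.

We begin with necessity.

**Theorem 4.1.** *There is an RNN with state dimension 2 and outputs in $[0,1]$, whose recurrence is an Elman network with eight ReLU units, with the following property. If a stack satisfies $|\hat y_T-y_T|<1/2$ on all inputs, then*

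$$T\le R+2L+2.$$

The constant prediction $1/2$ has error at most $1/2$, so the threshold cannot be raised. The proof relies on a lemma which says that a layer must summarise a block without knowing its own state at the start of that block.

**Lemma 4.2.** *Let $t\ge1$, and let $P\subset X^t$ be a nonempty set of prefixes on which $s^1_t,\dots,s^\ell_t$ are constant. Let $I$ be an interval starting at $t+1$, and consider the inputs $\pi v$ with $\pi\in P$ and $v\in X^I$. Then the level-$\ell$ tokens on $I$ do not depend on $\pi$. If $\ell<L$, then*

$$\Sigma(v)=(\sigma^1_I,\dots,\sigma^{\ell+1}_I)\in\mathbb R^{M_{\ell+1}}$$

*is also independent of $\pi$, and is continuous in $v$.*

*Proof.* The level-0 tokens on $I$ are the entries of $v$. Suppose that $j\le\ell$ and that the tokens of level $j-1$ on $I$ are independent of $\pi$. For $t'\in I$, the state $s^j_{t'}$ is a function of $s^j_t$ and $\sigma^j_{[t+1,t']}$. Neither depends on $\pi$, so the first claim follows by induction on $j$.

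The vector $\Sigma(v)$ is a function of the level-$\ell$ tokens on $I$. Fixing any one $\pi$ expresses it as a composition of continuous maps of $v$. ∎

*Proof of Theorem 4.1.* Let $X=[-4,1]$ and write $[z]_+=\max(z,0)$. The state is $(p,q)$, initially $(1,0)$, and the update on input $x$ is

$$
\begin{aligned}
p'&=[x+2p]_+-[2p-2]_++\tfrac12[-x]_++[q]_+-[x+q]_+,\\
q'&=[x+q]_+-[x]_++[x+2p-2]_+-[x+3p-4]_+ .
\end{aligned}\tag{2}
$$

The output is $p/2$, clipped to $[0,1]$. There are eight distinct ReLU terms, and $(p',q')$ is linear in them. Taking these terms as hidden units gives an Elman network.

For $x,q\in[0,1]$ and $p\in[0,\frac12]\cup\{1,2\}$, substitution in (2) gives

$$p'=\min(2p,2),\qquad q'=\begin{cases}q+x&\text{if }p=1,\\ q&\text{otherwise.}\end{cases}$$

The input $-4$ sends $(2,q)$ to $(q,0)$ for $q\in[0,1]$. Thus $p$ doubles until it reaches 1, the input read at that moment is copied to $q$, and $-4$ moves the copy into $p$. In symbols,

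$$F_{(v,-4)}(2^{1-i},0)=(v_i,0)\qquad\text{for }v\in[0,1]^U,\ 1\le i\le U. \tag{3}$$

Suppose that $T\ge R+2L+3$. Put $t_0=T-R-2L-1\ge2$ and $t_\ell=t_{\ell-1}+M_\ell+2$, so that $t_L=T-1$. We construct sets of prefixes $P_\ell\subset X^{t_\ell}$ with two properties:

- (i) the states $s^1_{t_\ell},\dots,s^\ell_{t_\ell}$ are constant on $P_\ell$;
- (ii) every point of $[0,1]\times\{0\}$ is the RNN state after some prefix in $P_\ell$.

Let $P_0$ consist of the words $(x,0,\dots,0,-4)$ of length $t_0$ with $x\in[0,1]$. Property (i) is vacuous, and (ii) is (3) with $i=1$.

Given $P_\ell$ with $\ell<L$, apply Lemma 4.2 to $I=[t_\ell+1,t_{\ell+1}]$. The map $v\mapsto\Sigma(v,-4)$ is continuous from $[0,1]^{M_{\ell+1}+1}$ to $\mathbb R^{M_{\ell+1}}$, and it is the same map for every prefix in $P_\ell$. By Theorem 2.6, it is constant on a connected set $K$ on which some coordinate $v_i$ takes both values 0 and 1. By connectedness, $v_i$ takes every value in $[0,1]$ on $K$.

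We now choose the prefix. By (ii), some $\pi\in P_\ell$ leads to the state $(2^{1-i},0)$. Set

$$P_{\ell+1}=\{(\pi,v,-4):v\in K\}.$$

For $j\le\ell+1$, the state $s^j_{t_{\ell+1}}$ is a function of $s^j_{t_\ell}$ and $\sigma^j_I$. The first is constant because $\pi$ is fixed, and the second because $v\in K$. This proves (i), and (3) proves (ii).

Finally, take prefixes in $P_L$ leading to $(0,0)$ and $(1,0)$, and append the input 0 to each. The true outputs are 0 and 1. By Lemma 4.2 with $\ell=L$, the two predictions are equal. One of them therefore has error at least $1/2$. ∎

The proof spends about $M_\ell$ inputs to defeat layer $\ell$. This is the right amount, because a stack can reuse all of its lower layers as storage.

**Theorem 4.3 (Matching construction).** *Consider any RNN of state dimension $n$, and any widths with $m_\ell\ge n$ for $\ell\ge2$. A stack of register layers with these widths simulates the RNN whenever*

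$$T\le R+L-n(L-1).$$

For a common width $m\ge n$, the right-hand side is at least $m(L-1)^2/2$. The bound in Theorem 4.1 is at most $m(L+5/2)^2/2$. Hence, for $m\ge n\ge2$, the least depth $L^*$ that suffices for all RNNs of state dimension $n$ satisfies

$$\sqrt{2T/m}-\tfrac52\ \le\ L^*\ \le\ \big\lceil\sqrt{2T/m}\,\big\rceil+1. \tag{4}$$

Theorem 4.3 lets each layer read the states of all lower layers. Standard architectures pass only a vector of fixed dimension from one layer to the next. We say that a stack of register layers has *token dimension $k$* if, at time $t$, layer $\ell$ receives only a vector $z^{\ell-1}_t\in\mathbb R^k$ and passes on a continuous function $z^\ell_t\in\mathbb R^k$ of $(z^{\ell-1}_t,s^\ell_t)$. Here $z^0_t$ is an embedding of $x_t$, the functions may depend on $\ell$ and $t$, and the readout sees only $z^L_t$. This restriction does not change the order in $T$.

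**Theorem 4.4 (Bounded token dimension).** *Every RNN of state dimension $n$ is simulated for $T$ steps by $O(\sqrt T+n)$ register layers of width $\max(n,2)$, with token dimension $n+4$.*

The network (2) was designed to be hard. For exact simulation, the most familiar recurrent neuron is equally hard.

**Theorem 4.5 (One tanh neuron).** *Let $y_t=h_t=\tanh(wh_{t-1}+x_t)$ with $w\ne0$. If a stack, even a bidirectional one, computes $y_T$ on all inputs, then $T\le R+L+1$.*

By Theorem 4.3, $T=R+1$ is attainable for every choice of positive widths.

We can also say precisely which neurons behave in this way. An *analytic neuron* is an RNN in which $H$ is an open interval, $y_t=h_t$, and $F$ is real-analytic on $X'\times H$ for an open interval $X'\supset X$. To exclude degenerate cases, we require that $\partial_hF\not\equiv0$ and that $x\mapsto F(x,h_0)$ is not constant.

Such a neuron is *locally Möbius* if $H$ is covered, apart from a closed discrete set, by analytic charts with the following property. For every $x\in X$ and all charts $\psi,\tilde\psi$, the map $\tilde\psi\circ F_x\circ\psi^{-1}$ is locally of the form $z\mapsto(az+b)/(cz+d)$ wherever it is defined. Constant maps are allowed.

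**Theorem 4.6 (Dichotomy).** *If an analytic neuron is locally Möbius, then for every $T$ it is simulated by one scan layer of width 7. Otherwise, every stack that computes $y_T$ on all inputs, even a bidirectional one, satisfies $T\le R+L+1$.*

### 4.1 Discussion

Equation (4) gives an exchange rate between depth and width. Doubling the width doubles the length of recurrence that can be simulated, while doubling the depth roughly quadruples it. No fixed stack size works at all lengths, and replacing linear recurrences by other associative operations does not improve even the leading constant.

Theorem 4.6 shows that single analytic neurons have no intermediate regime. None requires two scans of bounded width, or $\log T$ of them. The number is either one or of order $\sqrt T$.

These statements have limits. They concern worst-case error, and the bound for approximate simulation is proved only for causal stacks. Theorem 4.5 does not preclude good approximation, since a neuron with $|w|<1$ forgets old inputs exponentially fast. Finally, we count scans and treat position-wise computation as free. This strengthens the lower bounds, but it means that the constructions imply no saving in running time.

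### 4.2 Illustrative Example

Consider three layers of width 2, so that $R=2+4+6=12$. Theorem 4.3 simulates a tanh neuron in blocks of lengths 3, 4 and 6, for a total of 13 steps. By Theorem 4.5, no stack of this shape can reach 17 steps.

For a larger case, take the network (2) with $T=10^6$ and $m=16$. By Theorem 4.1, every stack with at most 352 layers has worst-case error at least $1/2$. By Theorem 4.3, a stack with 354 layers has error zero.

## 5 Related Work

Orvieto et al. (2024) prove that one linear recurrence followed by a position-wise network is universal when it is wide enough to store the input. Wang & Xue (2023) prove universality of deep state-space models in the limit of large width, using Kolmogorov's theorem. Theorems 4.3 and 4.4 use these two devices, storage and superposition, but spread them over depth and time.

The closest lower bound is due to Zubić et al. (2026). For $L$ layers with state dimension $d$ and $p$-bit precision, they show that composing $L+3$ tables of size $N$ requires $d^2p=\Omega(N/L^3)$. In terms of sequence length, this is $\Omega(T/L^4)$. Their proof treats each layer as a round in which blocks exchange summaries, and reduces from pointer chasing (Nisan & Wigderson, 1993). We share that viewpoint, and (3) is a continuous pointer lookup. Chen et al. (2024) use families of indistinguishable prefixes to bound finite-precision transformers. Our argument replaces counting by connectedness, applies to one fixed RNN, and gives the sharp threshold $m\approx2T/L^2$.

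Merrill et al. (2026) separate linear from nonlinear RNNs on formal languages under complexity assumptions. Our bounds use real inputs and have no consequences for complexity classes. Abelson (1980) proves communication lower bounds for differentiable real-valued messages. Wagstaff et al. (2019) bound the latent dimension of continuous sum pooling by removing one element at a time to prove injectivity, and then comparing dimensions. The proof of Theorem 4.5 uses that pattern for compositions in place of sums.

Kung (1976) limits the parallel speed-up of nonlinear rational recurrences under arithmetic operations. Farsang et al. (2026) use the closure of Möbius maps under composition to build nonlinear layers that need a single scan. Theorem 4.6 shows that, up to local coordinates, no other analytic neuron can be evaluated by even $o(\sqrt T)$ scans of bounded width. Its proof uses Lie's classification of vector fields on a line, together with the vector fields that Jakubczyk & Sontag (1990) associate with a discrete-time system.

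## 6 Conclusions

The number of steps of an arbitrary nonlinear recurrence that a stack of continuous scans can reproduce is its reach, up to $O(L)$ for a fixed state dimension. At constant width, the required depth is therefore of order $\sqrt T$. Among analytic neurons, only the locally Möbius recurrences avoid this cost for exact simulation. It remains open whether the bound for approximate simulation extends to bidirectional stacks, and how the dichotomy extends to vector-valued states.

## References

Abelson, H. Lower bounds on information transfer in distributed computations. *Journal of the ACM*, 27, 1980.

Blelloch, G. E. Prefix sums and their applications. Technical report, Carnegie Mellon University, 1990.

Chen, L., Peng, B., and Wu, H. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975, 2024.

Engelking, R. *Dimension Theory*. North-Holland, 1978.

Farsang, M., Hasani, R., Rus, D., and Grosu, R. Riccati state space models: Non-iterative parallelization for nonlinear sequence modeling. arXiv:2609.35441, 2026.

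Federer, H. *Geometric Measure Theory*. Springer, 1969.

Gonzalez, X., Warrington, A., Smith, J. T. H., and Linderman, S. W. Towards scalable and stable parallelization of nonlinear RNNs. *NeurIPS*, 2024.

Gu, A. and Dao, T. Mamba: Linear-time sequence modeling with selective state spaces. arXiv:2312.00752, 2023.

Jakubczyk, B. and Sontag, E. D. Controllability of nonlinear discrete-time systems: A Lie-algebraic approach. *SIAM Journal on Control and Optimization*, 28, 1990.

Kolmogorov, A. N. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Doklady Akademii Nauk SSSR*, 114, 1957.

Kung, H. T. New algorithms and lower bounds for the parallel evaluation of certain rational expressions and recurrences. *Journal of the ACM*, 23, 1976.

Lim, Y. H., Zhu, Q., Selfridge, J., and Kasim, M. F. Parallelizing non-linear sequential models over the sequence length. *ICLR*, 2024.

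Merrill, W., Jiang, H., Li, Y., Lin, A., and Sabharwal, A. Why are linear RNNs more parallelizable? *ICML*, 2026. arXiv:2603.03612.

Nisan, N. and Wigderson, A. Rounds in communication complexity revisited. *SIAM Journal on Computing*, 22, 1993.

Olver, P. J. *Equivalence, Invariants, and Symmetry*. Cambridge University Press, 1995.

Orvieto, A., De, S., Gulcehre, C., Pascanu, R., and Smith, S. L. Universality of linear recurrences followed by non-linear projections: Finite-width guarantees and benefits of complex eigenvalues. *ICML*, 2024.

Wagstaff, E., Fuchs, F. B., Engelcke, M., Posner, I., and Osborne, M. On the limitations of representing functions on sets. *ICML*, 2019.

Wang, S. and Xue, B. State-space models with layer-wise nonlinearity are universal approximators with exponential decaying memory. *NeurIPS*, 2023.

Zubić, N., Li, Q., Wang, Y., and Scaramuzza, D. On the expressive power and limitations of multi-layer SSMs. *TMLR*, 2026. arXiv:2604.14501.

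## A Mathematical Remarks

### A.1 Widths of Standard Layers

A continuous encoder into a subset of $\mathbb R^m$, combined with a continuous associative operation on that subset, gives a scan layer of width $m$.

For a recurrence $s_t=A_t(u_t)s_{t-1}+b_t(u_t)$ in $\mathbb R^d$, the summary of an interval is the composite affine map. The width is at most $d^2+d$ in general, $2d$ for diagonal transitions, and $d$ for transitions that do not depend on the input.

A causal convolution of length $k$ on $D$ features is a scan layer of width $kD$, whose summary is the last $k$ feature vectors. Softmax attention is not covered by our results.

### A.2 Neural Implementations

In our constructions, each position-wise map matters only on a compact set of attainable arguments. It extends continuously to the whole space by Tietze's theorem. For fixed $T$, the model is a finite composition of such maps. The maps in Theorems 4.3 and 4.4 can therefore be replaced by neural networks with arbitrarily small uniform error. We make no claim about the size of these networks.

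## B Proofs of Theorems

### B.1 Theorem 4.3

Divide the positions into $L$ consecutive blocks. The first has length $M_1+1$, and block $\ell\ge2$ has length $M_\ell-n+1$. The total length is $R+L-n(L-1)$, and we truncate at $T$.

During the first block, layer 1 writes the first $M_1$ inputs into its registers. Every token also contains the current input, and $h_0$ is a constant. So $h_t$ is a continuous function of $u^1_t$ throughout this block.

Suppose that $h_t$ is a continuous function of $u^{\ell-1}_t$ throughout block $\ell-1$. At the last position of that block, layer $\ell$ writes $h_t$ into $n$ of its registers, and it then holds them.

The other $M_\ell-n$ registers of layers $1,\dots,\ell$ are overwritten, one per step, by the first $M_\ell-n$ inputs of block $\ell$. At every position $t$ of block $\ell$, the token $u^\ell_t$ then contains the state at the start of the block and all inputs of the block up to $t$. Hence $h_t$ is a continuous function of $u^\ell_t$.

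This completes the induction, and the readout applies $g$. ∎

### B.2 Theorem 4.4

Let $U=\max(\lceil\sqrt T\rceil,2n+1)$ and $J=\lceil T/U\rceil$. For $0\le j<J$, block $j$ consists of the positions $jU+1,\dots,(j+1)U$, truncated at $T$. Write $v^j$ for its inputs and $c_j=h_{jU}$ for the state at its start.

Extend $(v,h)\mapsto F_v(h)$ continuously from its attainable arguments to a box in $\mathbb R^{U+n}$. The inner functions in Theorem 2.8 are the same for all $n$ output coordinates, and $2(U+n)+1\le3U$. After padding with zero terms, we obtain

$$F_v(h)=\sum_{k=1}^{3U}\Phi_k\Big(\psi_k(h)+\sum_{i=1}^U\varphi_{k,i}(v_i)\Big), \tag{5}$$

with continuous $\Phi_k:\mathbb R\to\mathbb R^n$. We evaluate three terms per time step, using the indices $Q_r=\{3r-2,3r-1,3r\}$ at the $r$-th position of a block.

A token is a triple $(x_t,\alpha,\beta)\in\mathbb R\times\mathbb R^3\times\mathbb R^n$, initialised to $(x_t,0,h_0)$. It passes through four groups of layers. We describe their action at the $r$-th position of block $j$. Anything not mentioned is left unchanged.

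1. **Memory ($U$ layers with two registers each).** Layer $i$ writes $v^j_i$, when it arrives, into register $j\bmod2$. If $j\ge1$, its other register holds $v^{j-1}_i$ throughout block $j$. It then adds $(\varphi_{k,i}(v^{j-1}_i))_{k\in Q_r}$ to $\alpha$, whose coordinates we index by $Q_r$.

2. **Checkpoints ($J$ layers with $n$ registers each, numbered from 0).** Layer 0 holds the constant $c_0$. If $j\ge1$, layer $j-1$ copies its state into $\beta$, and layer $j$ adds $\sum_{k\in Q_r}\Phi_k(\psi_k(\beta)+\alpha_k)$ to its own state. By induction and (5), layer $j$ holds $F_{v^{j-1}}(c_{j-1})=c_j$ from time $(j+1)U$ onwards. So during block $j\ge1$ the token leaves this group with $\beta=c_{j-1}$.

3. **Previous block ($U$ layers with two registers each).** These layers store inputs as in the first group. If $j\ge1$, layer $i$ replaces $\beta$ by $F(v^{j-1}_i,\beta)$. The token leaves with $\beta=c_j$, which is also true when $j=0$.

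4. **Current block ($U$ layers with one register each).** Layer $i$ stores $v^j_i$ when it arrives. If $i\le r$, it replaces $\beta$ by $F(v^j_i,\beta)$. The token leaves with $\beta=h_{jU+r}$.

The readout is $g(\beta)$. The depth is $3U+J=O(\sqrt T+n)$. ∎

### B.3 Theorem 4.5

Call an analytic neuron *separating* if it has the following property. For every interval $C\subset H$ of positive length and every $U\ge1$, there is a $U$-dimensional box $Q\subset X^U$ on which $v\mapsto F_v|_C$ is injective. Since $F_v$ is analytic in the state, the same box then works for every such $C$.

Call $x\in X$ *good* if $F_x$ is not constant. All but finitely many $x$ are good, because $\partial_hF$ is analytic and not identically zero. A word of good inputs maps each interval of positive length onto an interval of positive length.

**Lemma B.1.** *If a bidirectional stack computes $y_T$ for a separating neuron, then $T\le R+L+1$.*

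*Proof.* Suppose that $T\ge R+L+2$. Divide the positions into consecutive blocks $I_0,\dots,I_{L+1}$, with $|I_0|=1$ and $|I_j|=M_j+1$ for $1\le j\le L$. The last block is nonempty, and we fix good inputs on it.

We first observe how tokens depend on other blocks. Suppose two sequences agree on $I_j$ and have the same summaries of *every* block in layers $1,\dots,\ell$. Then their level-$\ell$ tokens agree on $I_j$. Indeed, for $t\in I_j$, both $\sigma_{[1,t]}$ and $\sigma_{[t,T]}$ are obtained by merging summaries of whole blocks with the summary of a part of $I_j$. The claim follows by induction on the level.

For $\ell=0,\dots,L$, we construct a set $P_\ell$ of inputs on $I_0\cup\dots\cup I_\ell$, and compact sets $K_j\subset X^{I_j}$ for $\ell<j\le L$, such that:

- (i) all block summaries in layers $1,\dots,\ell$ are constant on $P_\ell\times K_{\ell+1}\times\dots\times K_L$;
- (ii) the states reached by $P_\ell$ contain an interval $C$ of positive length;
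- (iii) $\dim K_j\ge M_j+1-M_\ell$, and $v\mapsto F_v$ is injective on $K_j$.

For $\ell=0$, take $P_0=X$, and let the $K_j$ be the boxes given by separation.

Assume the properties hold for some $\ell<L$. By (i) and the observation above, on this product $\sigma^{\ell+1}_{I_j}$ is a continuous function of the inputs in $I_j$ alone. For each $\ell<j\le L$, use Theorem 2.7 to replace $K_j$ by a fibre of this function of dimension at least $M_j+1-M_{\ell+1}$.

In particular, $K_{\ell+1}$ still has positive dimension, so it contains a connected set $K$ with two distinct points $v,v'$. The analytic maps $F_v$ and $F_{v'}$ are distinct, so they differ at some $h\in C$. Choose $\pi\in P_\ell$ leading to $h$, and set $P_{\ell+1}=\{\pi\}\times K$.

The set $\{F_z(h):z\in K\}$ is connected and has more than one point, which gives (ii). Every block now either has fixed inputs or ranges within a fibre of its summary in layer $\ell+1$, which gives (i). Property (iii) holds by the choice of fibres.

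At $\ell=L$, the tokens on $I_{L+1}$ are constant on $P_L$, and hence so is $\hat y_T$. But by (ii) and the goodness of the final inputs, $y_T$ is not constant. This is a contradiction. ∎

*Proof of Theorem 4.5.* We show that the tanh neuron, with $H=\mathbb R$, is separating. By analyticity, it is enough to prove that words $v,v'$ of equal length with $F_v=F_{v'}$ on $\mathbb R$ are equal. We use induction on the length. Length 1 is immediate.

Write $v=(x,z)$ and $v'=(x',z')$, with $z$ and $z'$ nonempty. Put $c=\tanh(x'-x)$. Substituting $s=\tanh(wh+x)$ and using the addition formula gives

$$F_z(s)=F_{z'}\Big(\frac{s+c}{1+cs}\Big)\qquad\text{for }-1<s<1. \tag{6}$$

Suppose that $c\ne0$, and let $s_*=-1/c$, so that $|s_*|>1$. By analyticity, (6) holds on the whole open half-line that ends at $s_*$ and contains $(-1,1)$.

As $s\to s_*$ along this half-line, the argument of $F_{z'}$ tends to $+\infty$ or to $-\infty$, with magnitude of order $1/|s-s_*|$. The function $F_{z'}$ approaches its limits at infinity exponentially fast, since its first step saturates and its other steps are Lipschitz. Hence, for some $a>0$,

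$$F_z(s)-F_z(s_*)=O\big(e^{-a/|s-s_*|}\big).$$

Since $F_z$ is analytic on $\mathbb R$, it must be constant. This is impossible, because it is a composition of strictly monotone maps.

So $c=0$ and $x=x'$. Now (6) and analyticity give $F_z=F_{z'}$, and $z=z'$ by induction. Lemma B.1 completes the proof. ∎

### B.4 Theorem 4.6

We identify a meromorphic function $\eta$ on $H$ with the vector field $\eta\,\partial_h$, so that $[\xi,\eta]=\xi\eta'-\xi'\eta$. A non-constant analytic map $G:H\to H$ acts on such fields by $G^*\eta=(\eta\circ G)/G'$. This action is linear and injective, and it preserves brackets.

For good $x$, let $\xi_x=(\partial_xF/\partial_hF)(x,\cdot)$. For a word $v=(x_1,\dots,x_U)$ of good inputs, the chain rule gives

$$\frac{\partial F_v}{\partial x_i}=F_v'\,\eta_i,\qquad \eta_i=F^*_{(x_1,\dots,x_{i-1})}\xi_{x_i}.$$

Let $V(v)$ be the real span of $\eta_1,\dots,\eta_U$, and let $r(U)=\max_v\dim V(v)$.

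The dimension of $V(v)$ is the largest rank of the Jacobian of $v\mapsto(F_v(a_1),\dots,F_v(a_N))$ over all finite lists of states $a_1,\dots,a_N$. The minors of these Jacobians are analytic in $v$, so $\dim V(v)=r(U)$ for almost every $v$. Also $r(1)=1$, and $r$ is non-decreasing.

**Step 1: if $r(U)=U$ for all $U$, the lower bound holds.** For each $U$, some evaluation map to $\mathbb R^U$ has an invertible Jacobian at an interior point of $X^U$. By the inverse function theorem, it is injective on a small box. So the neuron is separating, and Lemma B.1 applies.

**Step 2: otherwise, the neuron is locally Möbius.** In this case $r(k)=r(k+1)=k$ for some $k\ge1$. For almost every $(x_1,\dots,x_{k+1})$,

$$V(x_1,\dots,x_k)=F_{x_1}^*V(x_2,\dots,x_{k+1}), \tag{7}$$

because both sides are $k$-dimensional subspaces of $V(x_1,\dots,x_{k+1})$.

Applying (7) $k$ times gives $V(z)=F_z^*V(v)$ for almost every pair $(z,v)$ of words of length $k$. By Fubini's theorem, we may fix a $z$ for which this holds for almost every $v$. Since $F_z^*$ is injective, $V(v)$ equals a single space $V$ for almost every $v$. By (7),

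$$\xi_x\in V\quad\text{and}\quad F_x^*V=V \tag{8}$$

for almost every $x$.

Being finite-dimensional, $V$ is closed under pointwise limits taken off a discrete set. So (8) extends to all good $x$, with equality following from the injectivity of $F_x^*$. For the same reason, $\partial_x(F_x^*\eta)\in V$ whenever $\eta\in V$. Direct differentiation gives

$$\partial_x(F_x^*\eta)=[\xi_x,F_x^*\eta],$$

and therefore $[\xi_x,V]\subset V$.

By (8), the linear space $\{\xi:[\xi,V]\subset V\}$ is preserved by $F_x^*$ for every good $x$. It therefore contains all the fields $\eta_i$, and hence contains $V$. Thus $V$ is a Lie algebra.

Let $E$ be the closed discrete set consisting of the poles and the common zeros of the elements of $V$. We now use Lie's classification (Olver, 1995, Chapter 2). Near any point where it does not vanish, a finite-dimensional Lie algebra of analytic vector fields on a line has, in a suitable analytic coordinate $z$, one of the forms

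$$\langle\partial_z\rangle,\qquad\langle\partial_z,z\partial_z\rangle,\qquad\langle\partial_z,z\partial_z,z^2\partial_z\rangle.$$

In particular $k\le3$. Take these coordinates as the charts on $H\setminus E$.

Let $G$ be the expression of $F_x$ between two such charts, for a good $x$. By (8), the functions $G^j/G'$ with $0\le j<k$ are locally polynomials of degree less than $k$.

- If $k=1$, then $G'$ is constant.
- If $k=2$, then $G=(G/G')/(1/G')$ is a ratio of affine functions.
- If $k=3$, then $G$ is rational and $G^2=(G^2/G')/(1/G')$ has degree at most 2, so $G$ has degree 1.

In each case $G$ is Möbius. Inputs that are not good give constant maps, so the neuron is locally Möbius.

**Step 3: a locally Möbius neuron needs only one scan.** Fix a word $v$ of good inputs. Choose a state whose trajectory under $v$ avoids the exceptional discrete set, which excludes only countably many states. On a small interval around this state, and for all words near $v$, the transition maps are non-constant Möbius maps in fixed charts.

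A Möbius map depends smoothly on its values at three fixed points. The functions $\partial F_v/\partial x_i$ therefore span at most three dimensions on this interval, and by analyticity on all of $H$. Words of good inputs are dense, so every map

$$v\mapsto(F_v(a_1),\dots,F_v(a_N))$$

has rank at most 3 on $X^U$. By Sard's theorem (Federer, 1969, 3.4.3), its image has Hausdorff dimension at most 3. Its covering dimension is then also at most 3.

Choose a dense sequence $a_1=h_0,a_2,\dots$ in $H$. The compact set

$$S_U=\{(F_v(a_j))_{j\ge1}:v\in X^U\}$$

is the inverse limit of these images, so it has covering dimension at most 3. By the Menger–Nöbeling theorem, a compact metric space of dimension at most 3 embeds in $\mathbb R^7$.

For an interval $I$ of length $U$ with inputs $v$, let $\sigma_I$ be the image of $(F_v(a_j))_j$ under a fixed embedding of $S_U$. This summary is continuous in $v$. It determines $F_v$ and is determined by it, so adjacent summaries can be merged by composing the maps. Finally, $F_v(h_0)$ is a continuous function of the summary. This gives a single scan layer of width 7.

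Steps 1 and 2 prove the second assertion of the theorem, and Step 3 proves the first. ∎
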